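# Inverse Models of Markov Decision Processes Saturate at Horizon $N^2+O(N)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $n$-step inverse model of a Markov decision process (MDP) gives the distribution of the actions taken between two states observed $n$ steps apart. Hutter and Hansen showed that no fixed horizon determines all longer inverse models. They asked whether uniqueness is restored at long horizons when the number of states is fixed, or when the MDP is aperiodic. We answer this question and find the required horizon, including its leading constant. For every MDP with $N$ states, the inverse models up to horizon $N^2+N+1$ determine all longer ones. Horizon $N^2-2N+1$ does not suffice, even for irreducible aperiodic MDPs with two actions. When only the first action is predicted, the required horizon lies between $(N-2)^2$ and $N^2-N$. A quadratic horizon remains necessary when all transition probabilities are positive. The main proof examines which actions can influence a likelihood ratio and replaces the others by an uncontrolled transition model. Under a rank condition, we also show that the forward model is determined at horizon $N^2+N+1$, and we give an algorithm for recovering it.

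## 1 Introduction

Many reinforcement learning methods learn about an environment by predicting actions instead of future states. Given the states at the two ends of a time window, an *inverse model* predicts what the agent did in between. Such models ignore independent parts of the environment that the agent cannot influence, and they are used for this reason to learn compact state representations [3, 4, 5].

The designer of such a method must choose the length of the window. Long windows are expensive to learn, so it would be useful to know a horizon beyond which they contain nothing new. Hutter and Hansen [2] studied whether short inverse models determine long ones. They showed that, for every $i$, the first $i$ inverse models can fail to determine the next. Writing $d$ for the number of states, they left open "whether solutions become unique for a-periodic MDPs and/or fixed $d$ for $i\to\infty$."

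We show that the longer inverse models of an $N$-state MDP always become unique, and that the worst-case horizon at which this happens is $N^2+O(N)$. Aperiodicity does not improve the leading term. The forward model need not become unique, as is already clear from [2], but it does under a rank condition.

Inverse models are closely related to the test of Epperlein et al. [1]. They select a learning algorithm by using a likelihood ratio (LR) to compare a *controlled* model, in which actions affect transitions, with the *uncontrolled* model obtained by averaging the action out. We draw a similar distinction at each position of an action sequence. At the first horizon where two MDPs disagree, the LR between them cannot depend on the actions near either end of the window. Those steps can therefore be replaced by the uncontrolled model, after which a dimension count limits the length of the window. Conversely, our lower bounds hide a parameter in uncontrolled transitions.

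As an illustration, consider a supplier whose price climbs through levels $1,\dots,N$ and then falls back, either to the sale price $1$ or to level $2$. A customer buys only at the sale price. An auditor sees the prices at the two ends of a window and infers when purchases were made. For every window shorter than $N^2-2N+2$, this inference is exactly the same whether sales are very frequent or very rare. At that length, the two suppliers lead the auditor to almost opposite conclusions.

### 1.1 Paper structure

Section 2 introduces inverse models and relates them to likelihood ratios. Section 3 defines the saturation horizon and reviews earlier work. Section 4 states the main results, Section 5 works through two small examples, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Primer on inverse models

Consider an MDP with $N$ states, $A$ actions and transition matrices $P(a)$. It is operated under a policy that chooses action $a$ in state $s$ with probability $\pi_a(s)$. Rewards play no role. We call the MDP together with its policy a *system*, and describe it by

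$$M(a)_{st}:=\pi_a(s)P(a)_{st},\qquad Q:=\sum_a M(a).$$

Thus $Q$ is the transition matrix of the state process. For a word $w=a_1\cdots a_n$, put $M(w):=M(a_1)\cdots M(a_n)$.

Two kinds of inverse model are considered in [2]:

- the *inverse model* at horizon $n$, which predicts the entire action sequence,
$$B_n(w\mid s,t):=\frac{M(w)_{st}}{(Q^n)_{st}};$$
- the *first-action model* at horizon $n$,
$$F_n(a\mid s,t):=\frac{(M(a)Q^{n-1})_{st}}{(Q^n)_{st}}.$$

As in [2], both are undefined exactly when $(Q^n)_{st}=0$.

### 2.1 Inverse models of uncontrolled MDPs

An MDP is *uncontrolled* if all $P(a)$ are equal. If the policy also ignores the state, then $B_n$ is the prior distribution of the actions and reveals only which transitions are possible. If the policy depends on the state, the actions carry information about the intermediate states, and $B_n$ can be informative.

A similar cancellation occurs for an uncontrolled factor. If $M(a)=M_0(a)\otimes E$ for a positive stochastic matrix $E$, then $E$ cancels from $B_n$. We call $M_0$ the *endogenous* part and $E$ the *exogenous* part.

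### 2.2 Inverse models of controlled MDPs

Wherever the denominators are positive,

$$\frac{B_1(a\mid s,t)}{\pi_a(s)}=\frac{P(a)_{st}}{Q_{st}}.$$

The right-hand side is the contribution of one transition to the LR of [1], evaluated at the true parameters. Inverse models are multi-step versions of this ratio. They are harder to analyze than forward models because the normalization $(Q^n)_{st}$ is unknown and changes with $n$, $s$ and $t$.

## 3 The saturation horizon

Throughout, a tilde marks the quantities of a second system with the same actions.

**Definition 1.** Two systems on the same states *agree at horizon $n$* if $B_n$ and $\tilde B_n$ are defined at the same pairs $(s,t)$ and are equal there.

The **saturation horizon** $H(N)$ is the least $h\ge1$ with the following property: any two $N$-state systems with a common policy that agree at horizons $1,\dots,h$ agree at every horizon. The number of actions is arbitrary. We define $H_{\rm first}(N)$ in the same way, with $F_n$ in place of $B_n$.

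Agreement at horizon $1$ forces $Q$ and $\tilde Q$ to have the same support. The models are then defined at the same pairs for every $n$, so only their values need to be compared.

### 3.1 Related work

The closest work is [2], which introduced these uniqueness questions. It characterizes when the one-step model determines the dynamics, gives the counterexamples mentioned above, and proposes a linear relaxation that recovers the dynamics when certain linear systems have unique solutions. It leaves open whether any horizon suffices for all MDPs of a given size.

Levine, Stone and Zhang [5] study a different question, namely when multi-step inverse prediction separates the states of a *deterministic* endogenous process. They find a horizon quadratic in the diameter, tight up to a constant factor. Our results concern arbitrary stochastic dynamics and the determination of the probabilities themselves.

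Several tools below are classical.

- Growing chains of subspaces underlie equivalence testing and learning of weighted automata [6, 7, 8]. A routine application to $M(w)_{st}(\tilde Q^n)_{st}-(Q^n)_{st}\tilde M(w)_{st}$ gives $H(N)\le 2N^2$. The sharp leading constant requires a further argument.
- Counting the subwords of a minimal word is a technique from Paz's work on matrix algebras [9].
- Two of our examples use Wielandt's extremal graph [10]. They also use the familiar fact that reweighting paths by a function of their endpoints preserves conditional path laws; see [11].

Our analysis has three steps:

A) *upper bounds:* locate the actions on which the LR between two systems can depend, and deduce a bound on the horizon;

B) *lower bounds:* construct systems that agree for almost that long;

C) *forward models:* give a condition under which the inverse models determine the system itself.

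## 4 Main results

### Preliminaries

We write $\mathbf 1$ for an all-ones vector, $e_i$ for a unit column vector, and $\mathrm{TV}$ for total variation distance. A system is *ergodic* if $Q$ is irreducible and aperiodic. Wielandt's theorem [10] states that $Q^{N^2-2N+2}$ is then entrywise positive.

It is convenient to allow a vector $c\in\mathbb R^A$ as a letter, with $M(c):=\sum_a c_aM(a)$. Then $M(w)$ is linear in each letter of $w$. We use the alphabet

$$\Sigma:=\{\mathbf 1,\ \mathbf 1+e_2,\ \dots,\ \mathbf 1+e_A\},$$

which is a basis of $\mathbb R^A$. The letter $\mathbf 1$ is written $+$. It represents one step of the uncontrolled model, since $M(+)=Q$. For $w\in\Sigma^n$ we have $Q^n\le M(w)\le 2^nQ^n$ entrywise, so all these matrices have the same support.

**Lemma 1.** Suppose that $B_n(\cdot\mid s,t)$ and $\tilde B_n(\cdot\mid\tilde s,\tilde t)$ are both defined. They are equal if and only if the likelihood ratio

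$$\Lambda(w):=\frac{M(w)_{st}}{\tilde M(w)_{\tilde s\tilde t}}$$

is constant on $\Sigma^n$.

*Proof.* The two distributions are equal exactly when their unnormalized weights are proportional. These weights are multilinear in the letters, so proportionality can be checked on any basis of $\mathbb R^A$. ∎

### 4.1 Upper bounds on the saturation horizon

**Theorem 2.** Let $N\ge2$.

(a) Two $N$-state systems that agree at all horizons up to $N^2+N+1$ agree at every horizon. Their policies need not be equal.

(b) Two $N$-state systems with a common policy and the same first-action models up to horizon $N^2-N$ have the same first-action models at every horizon.

(c) Consider two systems with at most $N$ states each, and fix a pair $(s,t)$ in the first and a pair $(\tilde s,\tilde t)$ in the second. Suppose that $B_n(\cdot\mid s,t)=\tilde B_n(\cdot\mid\tilde s,\tilde t)$ for each $n\le N^2+2N-1$ at which both are defined. Then they are equal for every $n$ at which both are defined.

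The proof is in Section A.1.

No assumption is made on mixing, rank or the number of actions. Part (c) also shows that a large exogenous component does not lengthen the horizon.

**Corollary 3.** Consider two systems on the same finite state space. Suppose that each factors as in Section 2.1, with at most $N$ endogenous states, where $N\ge2$. The two factorizations may differ. If the systems agree up to horizon $N^2+2N-1$, then they agree at every horizon.

*Proof.* In each system, the inverse model at $(s,t)$ is that of its endogenous part at the endogenous components of $s$ and $t$. Apply Theorem 2(c) to the two endogenous parts, separately for each $(s,t)$. ∎

### 4.2 Lower bounds from uncontrolled transitions

**Theorem 4.** In each of the following cases there are two $N$-state systems with two actions and a common policy that have the stated properties.

(a) For $N\ge3$, both are ergodic and they first disagree at horizon $N^2-2N+2$. Given $\eta>0$, they can be chosen so that, at this horizon $n$ and some pair $(s,t)$,

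$$(Q^n)_{st}\ge1-\eta,\qquad(\tilde Q^n)_{st}\ge1-\eta,\qquad \mathrm{TV}\bigl(B_n(\cdot\mid s,t),\tilde B_n(\cdot\mid s,t)\bigr)\ge1-\eta.$$

(b) For $N\ge4$, the policy is uniform, and both the inverse models and the first-action models first differ at horizon $(N-2)^2$.

(c) For $N\ge9$, the policy is uniform and all transition probabilities are positive and arbitrarily close to $1/N$. Both kinds of model first differ at horizon $p(p+1)$, where $p=\lfloor(N-7)/2\rfloor$.

The constructions are in Section A.2. Together, Theorems 2 and 4 give our main conclusion.

**Corollary 5.** For $N\ge4$,

$$N^2-2N+2\le H(N)\le N^2+N+1,\qquad (N-2)^2\le H_{\rm first}(N)\le N^2-N.$$

The bounds on $H(N)$ remain valid when only ergodic systems are considered. For systems with positive transition probabilities, both saturation horizons are $\Theta(N^2)$.

The disagreement in Theorem 4(a) is large, whereas that in Theorem 4(c) is very small. The latter is unavoidable for rapidly mixing MDPs under a state-independent policy. To see this, we use the ergodicity coefficient employed in [1],

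$$\tau_1(P):=\max\{\|z^\top P\|_1:\ \|z\|_1=1,\ z^\top\mathbf 1=0\}.$$

**Proposition 6.** Suppose that two systems share a state-independent policy and agree at horizon $k$. Suppose also that $\tau_1(P(a))\le\tau$ and $\tau_1(\tilde P(a))\le\tau$ for every $a$. Then, for all $n\ge k$ and all $s$,

$$\sum_t\min\{(Q^n)_{st},(\tilde Q^n)_{st}\}\,\mathrm{TV}\bigl(B_n(\cdot\mid s,t),\tilde B_n(\cdot\mid s,t)\bigr)\le4\tau^k,$$

where terms of weight zero are omitted.

The proof is in Section A.3.

### 4.3 Recovery of the forward model

Section 2.1 shows that ergodicity alone cannot make the forward model unique. The following rank condition is enough.

**Definition 2.** A system **spans from $s$ at time $m\ge1$** if the row vectors $e_s^\top M(w)$, over action words $w$ of length $m$, span $\mathbb R^N$.

For an ergodic system with stationary distribution $\mu$, it is sufficient that the vectors $\mu^\top M(w)$, over all words, span $\mathbb R^N$. Indeed, choose words $w_1,\dots,w_N$ that give a basis. The vectors $e_s^\top Q^{m-|w_i|}M(w_i)$ converge to this basis as $m\to\infty$, so they are independent for large $m$.

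**Theorem 7.** Let an ergodic system with $N\ge2$ states span from $s$ at time $m$.

(a) Any $N$-state system that agrees with it up to horizon $N^2+N+1$ has the same matrices $M(a)$, however large $m$ is. For $N\ge3$, this is false with $N^2-2N+1$ in place of $N^2+N+1$.

(b) Algorithm 1 recovers all $M(a)$ from $O(AN^2(m+N^2))$ exact entries of inverse models of horizon at most $m+N^2-2N+3$. For a rational system, its running time is polynomial in $N$, $A$, $m$ and the bit length of the system.

The proof is in Section A.4.

The matrices $M(a)$ determine the policy, and they determine $P(a)_{st}$ whenever $\pi_a(s)>0$. In the algorithm, $b_w$ is the row vector $(B_{|w|}(w\mid s,t))_t$, with undefined entries set to zero.

> **Algorithm 1: Forward model from inverse models**
>
> 1. Put $\omega=N^2-2N+2$, and let $\mathcal W_0$ contain only the empty word.
> 2. For $k=1,2,\dots$, read $b_{wa}$ for all $w\in\mathcal W_{k-1}$ and all actions $a$. Let $\mathcal W_k$ index a maximal independent set of these vectors. Let $m_0$ be the first $k$ with $|\mathcal W_k|=N$, and stop after $k=m_0+\omega+1$.
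> 3. For $m_0\le k\le m_0+\omega$, solve $b_wG_k(a)=b_{wa}$, $w\in\mathcal W_k$, for the matrices $G_k(a)$. Put $G_k=\sum_aG_k(a)$.
> 4. For each state $j$, choose a path $s=i_0,\dots,i_\omega=j$ in the support of $G_{m_0}$, and compute
> $$\gamma_j=\prod_{r=0}^{\omega-1}\frac{(G_{m_0+r})_{i_ri_{r+1}}}{(G_{m_0+r+1})_{i_ri_{r+1}}}.$$
> 5. Put $R(a)=G_{m_0+\omega}(a)\operatorname{diag}(\gamma)$. Find the Perron root $\rho$ and a positive right Perron vector $v$ of $\sum_aR(a)$.
> 6. Return $\rho^{-1}\operatorname{diag}(v)^{-1}R(a)\operatorname{diag}(v)$ for each $a$.

Step 3 is closely related to the linear relaxation of [2]. It recovers the dynamics up to two unknown diagonal scalings, which Steps 4–6 remove.

## 5 Evaluation

We illustrate the lower bounds on two examples that can be computed exactly.

### 5.1 Toy supplier example

Take the supplier from Section 1 with $N=4$. Let $x$ be the probability that the price falls from level $4$ to the sale price. We compare $x=0.9$ with $x=0.1$, for windows that start at level $4$ and end at level $2$.

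At horizon $8$ there are three possible paths, each containing one sale. Each has probability $x(1-x)^2$. The auditor therefore assigns probability $1/3$ to each of the three purchase times, whatever the value of $x$.

At horizon $10=N^2-2N+2$ there are two paths. One contains three sales and has probability $x^3$. The other contains none and has probability $(1-x)^4$. The conditional probability that the customer bought anything is $7290/7291$ for $x=0.9$, and $10/6571$ for $x=0.1$.

### 5.2 First-action models

Table 1 shows the two systems of Theorem 4(b) for $N=4$, with the states numbered as in Section A.2. They first differ at horizon $(N-2)^2=4$.

| Horizon $n$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $F_n(2\mid0,2)$ | $1$ | $0$ | $5/7$ | $30/43$ |
| $\tilde F_n(2\mid0,2)$ | $1$ | $0$ | $5/7$ | $15/37$ |

*Table 1. Probability that the first action was 2, given a start in state 0 and an end in state 2.*

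## 6 Conclusions

For a fixed number of states, finitely many inverse models determine all the others. The worst-case horizon is $N^2+O(N)$, whether one predicts the whole action sequence or only its first action. For whole sequences the same horizon is needed for ergodic systems, and in both cases it remains quadratic for positive ones. Under the spanning condition, the forward model is determined as well.

Some finer questions remain open. We have not determined the linear terms in Corollary 5. For positive systems, and for first-action models of ergodic systems, our bounds place the leading constant between $1/4$ and $1$. Finally, spanning is only a sufficient condition for uniqueness of the forward model.

## References

[1] J. P. Epperlein, R. Overko, S. Zhuk, C. King, D. Bouneffouf, A. Cullen and R. Shorten. Reinforcement learning with algorithms from probabilistic structure estimation. *Automatica*, 2022. arXiv:2103.08241.

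[2] M. Hutter and S. Hansen. Uniqueness and complexity of inverse MDP models. arXiv:2206.01192, 2022.

[3] Y. Efroni, D. Misra, A. Krishnamurthy, A. Agarwal and J. Langford. Provably filtering exogenous distractors using multistep inverse dynamics. *ICLR*, 2022.

[4] A. Lamb et al. Guaranteed discovery of control-endogenous latent states with multi-step inverse models. *Transactions on Machine Learning Research*, 2023.

[5] A. Levine, P. Stone and A. Zhang. Multistep inverse is not all you need. arXiv:2403.11940, 2024.

[6] M. P. Schützenberger. On the definition of a family of automata. *Information and Control*, 4, 1961.

[7] W.-G. Tzeng. A polynomial-time algorithm for the equivalence of probabilistic automata. *SIAM Journal on Computing*, 21, 1992.

[8] A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz and S. Varricchio. Learning functions represented as multiplicity automata. *Journal of the ACM*, 47, 2000.

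[9] A. Paz. An application of the Cayley–Hamilton theorem to matrix polynomials in several variables. *Linear and Multilinear Algebra*, 15, 1984.

[10] H. Wielandt. Unzerlegbare, nicht negative Matrizen. *Mathematische Zeitschrift*, 52, 1950.

[11] P. J. Fitzsimmons. Markov processes with identical bridges. *Electronic Journal of Probability*, 3, 1998.

## A Appendix

### A.1 Proof of Theorem 2

We treat parts (a) and (c) together. Suppose that the conclusion fails, and let $n$ be the first horizon at which it does.

- In part (a), choose a pair $(s,t)$ at which the models differ. Both are defined there, because the systems agree at horizon $1$. Put $(\tilde s,\tilde t)=(s,t)$ and $D:=N^2-N+1$.
- In part (c), add unreachable absorbing states so that both systems have $N$ states. Put $D:=N^2$.

In either case the hypothesis gives $n>D$. Let $K:=n-D\ge1$, and write $f(y):=M(y)_{st}$ and $\tilde f(y):=\tilde M(y)_{\tilde s\tilde t}$.

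For $1\le\ell<n$ we have

$$f(y)\tilde f(y')=f(y')\tilde f(y)\qquad\text{for all }y,y'\in\Sigma^\ell.\tag{1}$$

This follows from Lemma 1 when both models are defined at horizon $\ell$. Otherwise both sides are zero. In part (a), the same identity holds for every pair of endpoints.

By Lemma 1, the ratio $\Lambda=f/\tilde f$ is not constant on $\Sigma^n$. Order $\Sigma$ with $+$ first. Let $w$ be the lexicographically first word in $\Sigma^n$ with $\Lambda(w)\ne\Lambda(+^n)$. By a *subword* we mean a nonempty block of consecutive letters.

**Lemma 8.** On $\Sigma^n$, the ratio $\Lambda$ depends neither on the first $K$ letters nor on the last $K$ letters.

**Lemma 9.** The word $w$ has at most $2N^3$ distinct subwords.

*Proof of Theorem 2(a) and (c).* By Lemma 8, replacing the first $K$ or the last $K$ letters of $w$ by $+$ does not change $\Lambda(w)$. Minimality therefore forces $w$ to begin and end with $+^K$.

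Since $w\ne+^n$, it has a first letter other than $+$, say at position $i+1$. Then $K\le i\le n-K-1$.

There are $(i+1)(n-i)$ blocks of $w$ containing position $i+1$. They are distinct as words: the number of leading $+$ letters determines where a block starts, and its length then determines where it ends. The function $(i+1)(n-i)$ is concave in $i$ and equals $(K+1)(n-K)=(K+1)D$ at both ends of the permitted range. Lemma 9 gives

$$(K+1)D\le2N^3.\tag{2}$$

In part (a), $(N+1)D=N^3+1$, so (2) implies $K+1<2(N+1)$. Thus $K\le2N$ and $n\le N^2+N+1$. In part (c), (2) gives $K\le2N-1$, so $n\le N^2+2N-1$. Both conclusions contradict the hypothesis. ∎

*Proof of Lemma 8.* Fix $u,u'\in\Sigma^K$ and define the row vector

$$z:=e_s^\top M(u)\otimes e_{\tilde s}^\top\tilde M(u')-e_s^\top M(u')\otimes e_{\tilde s}^\top\tilde M(u)\in\mathbb R^{N^2}.$$

For a word $v$ over $\Sigma$, put $z_v:=z\,(M(v)\otimes\tilde M(v))$. Its $(t,\tilde t)$ coordinate is

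$$f(uv)\tilde f(u'v)-f(u'v)\tilde f(uv).\tag{3}$$

In part (a), let $\mathcal Z$ be the subspace of vectors whose $N$ diagonal coordinates vanish. In part (c), let it be the subspace whose $(t,\tilde t)$ coordinate vanishes. In both cases $\dim\mathcal Z=D-1$. By (1), we have $z_v\in\mathcal Z$ whenever $|v|\le D-1$.

Let $\mathcal X_j:=\operatorname{span}\{z_v:|v|\le j\}$ and $\mathcal X_{-1}:=\{0\}$. These spaces satisfy

$$\mathcal X_{j+1}=\operatorname{span}\{z\}+\sum_{c\in\Sigma}\mathcal X_j\,(M(c)\otimes\tilde M(c)).$$

Hence, once two consecutive spaces are equal, all later ones equal them. The chain $\mathcal X_{-1}\subseteq\dots\subseteq\mathcal X_{D-1}$ has $D$ inclusions and lies in $\mathcal Z$, so one inclusion is an equality.

It follows that $z_v\in\mathcal Z$ for every $v$. In particular, (3) vanishes for $v\in\Sigma^D$, which says that $\Lambda(uv)=\Lambda(u'v)$.

The argument used only (1), and not stochasticity. Applying it to the transposed matrices, with words reversed and endpoints exchanged, proves the claim for the last $K$ letters. ∎

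*Proof of Lemma 9.* For a word $y$, define

$$T(y):=\bigl(M(y)\otimes\tilde Q^{|y|}\bigr)\oplus\bigl(Q^{|y|}\otimes\tilde M(y)\bigr).$$

Then $T(yy')=T(y)T(y')$. By the Cayley–Hamilton theorem, the powers of $Q$ span a space of dimension at most $N$, and so do those of $\tilde Q$. All the matrices $T(y)$ therefore lie in a space of dimension at most $2N^3$.

The quantity

$$\Delta(y):=f(y)\tilde f(+^{|y|})-f(+^{|y|})\tilde f(y)$$

is the difference of two fixed entries of $T(y)$, so it is a linear functional of $T(y)$.

Order words first by length and then lexicographically. By (1) and the choice of $w$, the value of $\Delta$ is zero at every nonempty word preceding $w$, while $\Delta(w)\ne0$.

Suppose that the matrices $T(y)$, over the distinct subwords $y$ of $w$, satisfy a nontrivial linear relation. Take the largest $y$ that has a nonzero coefficient. Then $T(y)=\sum_{y'<y}\alpha_{y'}T(y')$, where the sum is over subwords. Writing $w=uyv$, we obtain

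$$\Delta(w)=\sum_{y'<y}\alpha_{y'}\Delta(uy'v)=0,$$

because every $uy'v$ precedes $w$. This is a contradiction. The matrices are therefore independent, and there are at most $2N^3$ of them. ∎

*Proof of Theorem 2(b).* Fix $s$ and $a$, and put

$$z_n:=e_s^\top M(a)Q^{n-1}\otimes e_s^\top\tilde Q^n-e_s^\top Q^n\otimes e_s^\top\tilde M(a)\tilde Q^{n-1}.$$

Then $z_{n+1}=z_n(Q\otimes\tilde Q)$. Since the supports coincide, $F_n(a\mid s,\cdot)=\tilde F_n(a\mid s,\cdot)$ holds exactly when the diagonal coordinates of $z_n$ vanish. The coordinates of $z_n$ sum to $\pi_a(s)-\tilde\pi_a(s)=0$.

Thus $z_1,\dots,z_{N^2-N}$ lie in the space of vectors with zero diagonal and zero sum, which has dimension $N^2-N-1$. One of them lies in the span of its predecessors. That span is then invariant under $Q\otimes\tilde Q$ and contains every $z_n$. ∎

### A.2 Proof of Theorem 4

Parts (a) and (b) use the following uncontrolled chain on $\{1,\dots,L\}$, with $L\ge3$. Each state $i<L$ moves to $i+1$. State $L$ moves to $1$ with probability $x$ and to $2$ with probability $1-x$, where $0<x<1$. The chain is irreducible and has cycles of lengths $L$ and $L-1$, so it is ergodic.

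For a path, let $j$ be the number of departures from $L$, and let $k\le j$ be the number of those that go to $1$. A path of length $n$ from $s$ to $t$ has probability $x^k(1-x)^{j-k}$ and satisfies

$$n=t-s+j(L-1)+k.\tag{4}$$

If $j\ge1$, then $t+k\ge2$, since a nonempty path can end at $1$ only by moving there from $L$.

**Part (a).** Take $L=N$. Use the parameter $x>1/2$ in one system and $1-x$ in the other. Fix $0\le\delta<1/2$. The common policy chooses action $1$ with probability $1-\delta$ in state $1$, and with probability $\delta$ elsewhere.

Suppose that two paths with the same $(n,s,t)$ have counts $(j,k)$ and $(j',k')$, with $j<j'$. By (4),

$$(j'-j)(N-1)=k-k'\le j.$$

Hence $j\ge N-1$ and $j'\ge N$. Applying (4) to the second path gives

$$n\ge2-N+N(N-1)=N^2-2N+2.$$

At every shorter horizon, all paths with given endpoints have the same $j$, and hence the same $k$. The conditional law of the path is then uniform in both systems. The law of the actions given the path is also the same in both, so the systems agree.

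Now take $n=N^2-2N+2$, $s=N$ and $t=2$. Equation (4) allows exactly two paths, with $(j,k)=(N,0)$ and $(j,k)=(N-1,N-1)$. The latter has conditional probability

$$q(x)=\frac{x^{N-1}}{x^{N-1}+(1-x)^N}.$$

The second action is chosen in state $2$ on the former path and in state $1$ on the latter. It therefore equals $1$ with conditional probability $\delta+(1-2\delta)q(x)$. Since $q$ is strictly increasing, the systems disagree.

The total variation distance is at least $(1-2\delta)(q(x)-q(1-x))$, and the endpoint has probability at least $x^N$ in both systems. Both quantities tend to $1$ as $x\to1$ and $\delta\to0$.

**Part (b).** Take $L=N-1$, add a state $0$ with no incoming transitions, and use the uniform policy. In state $0$, action $2$ leads to state $2$ in both systems. The remaining parameters are as follows.

| | $x$ | $P(1)_{01}$ | $P(1)_{03}$ |
|---|---|---|---|
| First system | $2/3$ | $4/5$ | $1/5$ |
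| Second system | $1/3$ | $1/5$ | $4/5$ |

Actions taken outside state $0$ are uniform and independent of the path. It is therefore enough to compare the conditional laws of the first action for paths starting at $0$.

Let $i\in\{1,2,3\}$ be the state after the first step. Equation (4) becomes

$$n=1+t+(k-i)+j(L-1).\tag{5}$$

The ratio of the path's probabilities in the two systems is

$$4^{\,2+k-i}\,2^{-j}.\tag{6}$$

For fixed $(n,t)$, equations (5) and (6) show that this ratio depends only on $j$.

Let $n<(L-1)^2$. For $j\ge1$, equation (5) gives $n\ge j(L-1)$, so every path has $j\le L-2$. If all paths to $t$ have the same $j$, the two conditional path laws coincide. Otherwise, any two paths with $j<j'$ satisfy

$$L-1\le(j'-j)(L-1)=(k-i)-(k'-i')\le(j-1)+3\le L-1.$$

Equality forces $i=1$ and $i'=3$. Every path to $t$ belongs to such a pair, so the first action is $1$ with certainty in both systems. In either case the models agree.

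Now let $n=(L-1)^2$ and $t=2$. The solutions of (5) with $0\le k\le j$ are

$$(i,j,k)=(1,L-2,L-3),\quad(2,L-2,L-2),\quad(3,L-1,0).$$

Each is realized by a path. Let $p_1,p_2,p_3>0$ be the total probabilities of these three classes in the first system. The ratio (6) is $2^{L-2}$ for the first two classes and $2^{-L-1}$ for the third. Therefore

$$F_n(2\mid0,2)=\frac{p_2}{p_1+p_2+p_3}\ne\frac{p_2}{p_1+p_2+2^{2L-1}p_3}=\tilde F_n(2\mid0,2).$$

**Part (c).** Take disjoint sets of states $C_1$ and $C_2$, of sizes $p$ and $p+1$. Add six states $\sigma,\sigma_1,\sigma_2,\zeta,\zeta_1,\zeta_2$, and one more if $N$ is even. For $r=1,2$, define two matrices.

- In $V_r\in\mathbb R^{N\times|C_r|}$, the rows indexed by $C_r$ form the identity. Row $\sigma$ is $e_1^\top$, row $\sigma_r$ is $-(\mathbf 1+e_1)^\top$, and the other rows vanish.
- In $Z_r\in\mathbb R^{|C_r|\times N}$, the columns indexed by $C_r$ form the identity. Column $\zeta$ is $e_1$, column $\zeta_r$ is $-(\mathbf 1+e_1)$, and the other columns vanish.

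Then $\mathbf 1^\top V_r=0$, $Z_r\mathbf 1=0$, $Z_rV_r=I$, $Z_1V_2=0$ and $Z_2V_1=0$.

Let $\Pi_r$ be the cyclic shift matrix of order $|C_r|$. Put $Y_r:=V_r\Pi_rZ_r$ and $J:=\mathbf 1\mathbf 1^\top/N$. The product of any two different matrices among $J,Y_1,Y_2$ is zero, and $Y_r^n=V_r\Pi_r^nZ_r$ for $n\ge1$.

Only row $\sigma$ is nonzero in both $V_1$ and $V_2$. Only column $\zeta$ is nonzero in both $Z_1$ and $Z_2$. Moreover, $(Y_r^n)_{\sigma\zeta}$ is $1$ if $|C_r|$ divides $n$, and $0$ otherwise. Consequently,

$$(Y_1^n)_{st}(Y_2^n)_{st}\ne0\iff(s,t)=(\sigma,\zeta)\ \text{ and }\ p(p+1)\text{ divides }n.\tag{7}$$

Choose $0<\varepsilon\le1/(4N^2)$, and set

$$P(1)=J+2\varepsilon Y_1+\theta Y_2,\qquad P(2)=J+\theta Y_2,$$

with $\theta=0$ in one system and $\theta=\varepsilon$ in the other. The entries of $Y_r$ have absolute value at most $N$. These matrices are therefore positive and stochastic, and they tend to $J$ as $\varepsilon\to0$.

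Under the uniform policy,

$$B_n(w\mid s,t)=2^{-n}\,\frac{1/N+\theta^n(Y_2^n)_{st}+\chi(w)(2\varepsilon)^n(Y_1^n)_{st}}{1/N+\theta^n(Y_2^n)_{st}+\varepsilon^n(Y_1^n)_{st}},$$

where $\chi(w)$ is $1$ if every action in $w$ equals $1$, and $0$ otherwise. This expression is independent of $\theta$ whenever $(Y_1^n)_{st}=0$ or $(Y_2^n)_{st}=0$. By (7), the systems agree for all $n<p(p+1)$. At $n=p(p+1)$,

$$F_n(2\mid\sigma,\zeta)=\frac12\cdot\frac{1/N+\theta^n}{1/N+\theta^n+\varepsilon^n},$$

which differs between the two systems. ∎

### A.3 Proof of Proposition 6

Write an action word of length $n$ as $uv$, with $|v|=k$. Extend $\pi$ and $P$ multiplicatively to words. Consider the two joint laws

$$\alpha(uv,t)=\pi(u)\pi(v)\,(P(u)P(v))_{st},\qquad\beta(uv,t)=\pi(u)\pi(v)\,P(v)_{st}.$$

The vector $e_s^\top P(u)-e_s^\top$ has zero sum and $1$-norm at most $2$. Each factor of $P(v)$ preserves the zero sum and multiplies the norm by at most $\tau$. Hence $\mathrm{TV}(\alpha,\beta)\le\tau^k$, and the same bound holds for their marginals on $t$.

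The conditional law of $\beta$ given $t$ is $\kappa_t(uv)=\pi(u)B_k(v\mid s,t)$, which is common to both systems. Where it is undefined, choose the same arbitrary law for both. The triangle inequality gives

$$\sum_t(Q^n)_{st}\,\mathrm{TV}\bigl(B_n(\cdot\mid s,t),\kappa_t\bigr)\le\mathrm{TV}(\alpha,\beta)+\mathrm{TV}(e_s^\top Q^k,e_s^\top Q^n)\le2\tau^k.$$

The same estimate holds for the second system. A further triangle inequality, through $\kappa_t$, proves the claim. ∎

### A.4 Proof of Theorem 7

**Part (b).** Put

$$\mathcal U_k:=\operatorname{span}\{e_s^\top M(w):|w|=k\},\qquad x_k:=e_s^\top Q^k,\qquad X_k:=\operatorname{diag}(x_k).$$

For $|w|=k$ we have $e_s^\top M(w)=b_wX_k$, and both $e_s^\top M(w)$ and $b_w$ vanish outside the support of $x_k$. The two families of vectors thus have the same linear relations. Since $\mathcal U_{k+1}=\sum_a\mathcal U_kM(a)$, induction shows that $\mathcal W_k$ indexes a basis of $\mathcal U_k$. In particular, $m_0\le m$.

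If $\mathcal U_k=\mathbb R^N$ with $k\ge1$, then

$$\mathcal U_{k+1}=\sum_a\mathbb R^NM(a)\supseteq\sum_a\mathcal U_{k-1}M(a)=\mathcal U_k.$$

Hence $\mathcal U_k=\mathbb R^N$, and so $x_k>0$, for all $k\ge m_0$. Step 3 then has the unique solution

$$G_k(a)=X_kM(a)X_{k+1}^{-1}.$$

The matrix $G_k$ has the same support as $Q$. The paths required in Step 4 therefore exist by Wielandt's theorem.

Let $g_k(i):=x_{k+1}(i)/x_k(i)$. On every edge $(i,j)$ of the support,

$$\frac{(G_k)_{ij}}{(G_{k+1})_{ij}}=\frac{g_{k+1}(j)}{g_k(i)}.$$

The product in Step 4 telescopes to $\gamma_j=g_\ell(j)/g_{m_0}(s)$, where $\ell=m_0+\omega$. Thus

$$R(a)=\frac{1}{g_{m_0}(s)}\,X_\ell M(a)X_\ell^{-1}.$$

Because $Q$ is irreducible and stochastic, $\sum_aR(a)$ has Perron root $1/g_{m_0}(s)$ and right Perron vector proportional to $x_\ell^\top$. Step 6 returns $M(a)$.

At most $AN^2$ entries are read at each horizon, and the last horizon is $m_0+\omega+1\le m+N^2-2N+3$. For a rational system, the displayed formulas show that all quantities have polynomial bit length. The Perron root is rational, so it can be found in polynomial time as the largest rational root of the characteristic polynomial. The other steps consist of Gaussian elimination and path finding.

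**Part (a).** By Theorem 2(a), the second system agrees with the first at every horizon. It has the same support, so it is ergodic. It has the same vectors $b_w$, so it also spans from $s$ at time $m$. Algorithm 1 receives identical answers from the two systems and recovers each of them. Their matrices $M(a)$ are therefore equal.

For the last assertion, it is enough to show that the systems of Theorem 4(a) span. In those systems,

$$M(1)=\delta Q+(1-2\delta)e_1e_2^\top,$$

so $e_1e_2^\top$ is a linear combination of $M(1)$ and $M(2)$. By ergodicity, $x_{k-1}(1)>0$ for all large $k$, and hence $e_2^\top\in\mathcal U_k$ for all large $k$.

It follows that, for large $k$, the space $\mathcal U_k$ contains $e_2^\top Q^r$ for $r=0,\dots,N-1$. These vectors are $e_2^\top,\dots,e_N^\top$ and $xe_1^\top+(1-x)e_2^\top$, which span $\mathbb R^N$. ∎
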